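# CONVERGENCE OF A PROXIMAL-GRADIENT METHOD ON HADAMARD MANIFOLDS FOR ALMOST EVERY LINEAR TILT: THE HÖLDER THRESHOLD $1-2/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backtracking proximal gradient method for minimizing $f+g$ on an $n$-dimensional Hadamard manifold, where $f$ is continuously differentiable and $g$ is proper, lower semicontinuous and convex. Bento and Santiago proved convergence of the whole sequence when an accumulation point is an isolated critical point. We ask when this hypothesis can be dropped for almost every perturbation of $f$ by a linear function of normal coordinates (a tilt). For $n\le2$, no further assumption is needed: for almost every tilt, every run with an accumulation point converges. If $\operatorname{grad}f$ is locally $\nu$-Hölder, the exceptional tilts have Hausdorff dimension at most $2(n-1)/(1+\nu)$, so they form a null set when $\nu>1-2/n$. Euclidean examples show that the dimension bound is optimal. They also show that, for $0<\nu<1-2/n$, every tilt in an open set can admit a bounded nonconvergent run. No Kurdyka–Łojasiewicz inequality, definability or curvature lower bound is assumed.

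**Keywords.** Composite optimization; Generic convergence; Hadamard manifolds; Hölder gradient; Riemannian proximal-gradient method.

## 1. INTRODUCTION

Let $\mathscr M$ be a Hadamard manifold of finite dimension $n$. We consider the problem

$$\min_{x\in\mathscr M}F(x):=f(x)+g(x)\tag{1.1}$$

under the following standing assumption.

**(A)** The function $f:\mathscr M\to\mathbb R$ is continuously differentiable, and $g:\mathscr M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.

The proximal gradient method for (1.1) goes back, in Euclidean space, to Fukushima and Mine [11]. Riemannian versions were analyzed in [4, 9, 12] under Lipschitz conditions on $\operatorname{grad}f$. Bento and Santiago [3] adapted the backtracking scheme of Kanzow and Mehlitz [15] and dispensed with such conditions. For real-valued $g$ and 1-coercive $F$, they proved that all accumulation points are critical [3, Theorem 4.1]. They also proved that the whole sequence converges if one of these points is an isolated critical point [3, Theorem 4.2].

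Some hypothesis is needed for the second conclusion, because descent sequences can fail to converge even for $C^\infty$ functions; see [1]. The usual substitute for isolation is a Kurdyka–Łojasiewicz inequality, combined with global [2, 9, 12] or local [13, 14] Lipschitz continuity of the gradient. Local Lipschitz continuity also underlies the recent strengthening of the first conclusion by Kume and Yamada [17].

Another classical approach is to show that the bad behavior is exceptional. If $\mathscr M=\mathbb R^n$, $g=0$ and $\nabla f$ is locally Lipschitz, the area formula shows that $f-\langle v,\cdot\rangle$ has only isolated critical points for almost every $v$. Drusvyatskiy, Ioffe and Lewis [6] proved much more for semialgebraic functions. In the non-Lipschitz setting of [3] this approach breaks down: almost every tilt may have no isolated critical point at all (Remark 4.1).

We show that generic convergence nevertheless survives, and we determine how much regularity it requires. Fix $o\in\mathscr M$ and, for $v\in T_o\mathscr M$, put

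$$f_v(x):=f(x)-\langle v,\exp_o^{-1}x\rangle,\qquad F_v:=f_v+g.$$

Let $\mathscr E$ be the set of $v$ for which some run of the method of [3], applied to $F_v$, has an accumulation point but does not converge. All starting points, parameters and trial stepsizes are allowed in this definition. Under (A), we prove the following.

1. If $n\le2$, then $\mathscr E$ has Lebesgue measure zero (Theorem 4.2).
2. If $\operatorname{grad}f$ is locally $\nu$-Hölder, with $0<\nu\le1$, then
$$\dim_H\mathscr E\le\frac{2(n-1)}{1+\nu}.$$
In particular, $\mathscr E$ is null when $\nu>1-2/n$ (Theorem 4.2).
3. For $n\ge2$ and every $\nu\in(0,1]$, the supremum of $\dim_H\mathscr E$ over such problems is exactly $\min\{n,2(n-1)/(1+\nu)\}$. If $\nu<1-2/n$, then $\mathscr E$ can have interior points, even with $\mathscr M=\mathbb R^n$, $g=0$ and 1-coercive $f$ (Theorem 5.1).

Thus, under the assumptions of [3] alone, convergence of all runs for almost every tilt is guaranteed if and only if $n\le2$. To our knowledge, these results are new in Euclidean space as well.

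Several classical ideas enter the proofs. As in Ostrowski's theorem [21], a nonconvergent run produces a continuum of critical points. For $g=0$, applying Eilenberg's inequality [8, 2.10.25] to the fibers of the gradient excludes such continua generically when $\nu>1-1/n$. To reach $1-2/n$, we use that $F_v$ is also constant on the continuum. Each exceptional tilt then determines a line in a plane, and we count these lines by Córdoba's argument for the Kakeya problem [5], after a rescaled version of Minty's change of variables [19]. For $n=2$ we use planar topology instead; related questions on level sets of planar gradients were studied by Korobkov [16]. Our examples start from a Cantor construction in the tradition of Whitney [23] and Norton [20].

Section 2 fixes the notation and describes critical points of tilted problems. Section 3 recalls the method. Section 4 proves the convergence theorems, Section 5 proves their sharpness, and Section 6 concludes.

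## 2. PRELIMINARIES

### 2.1. Notation

We use the following standard facts; see [22]. Closed balls of $\mathscr M$ are compact. The map $(x,y)\mapsto\exp_x^{-1}y$ is smooth, and each $\exp_x^{-1}$ is a nonexpansive diffeomorphism onto $T_x\mathscr M$. The comparison theorem for triangles gives

$$d^2(x,y)\le\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle+\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle.\tag{2.1}$$

We identify $T_o\mathscr M$ with $\mathbb R^n$ by an orthonormal basis and write $\psi:=\exp_o^{-1}$. We call $\operatorname{grad}f$ *locally $\nu$-Hölder* if $\nabla(f\circ\psi^{-1})$ is $\nu$-Hölder on bounded sets. This property does not depend on the chart. We call $F$ *1-coercive* if $F(x)/d(o,x)\to\infty$ as $d(o,x)\to\infty$.

A *continuum* is a compact connected set with more than one point. For bounded $V\subset\mathbb R^n$, let $N(V,\delta)$ be the largest cardinality of a subset of $V$ whose points are at mutual distances at least $\delta$. Two elementary facts will be used, both as $\delta\to0$; see [7].

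- If $N(V,\delta)=O(\delta^{-s}\log(1/\delta))$, then $\dim_HV\le s$.
- If $\delta^nN(V,\delta)\to0$, then the closure of $V$ is null, and hence nowhere dense.

### 2.2. Convexity and critical points

For $x\in\operatorname{dom}g$, the subdifferential $\partial g(x)$ consists of the vectors $u\in T_x\mathscr M$ such that $g(y)\ge g(x)+\langle u,\exp_x^{-1}y\rangle$ for all $y$. For $\alpha>0$, the function $g+d^2(\cdot,z)/(2\alpha)$ has a unique minimizer $\operatorname{prox}_{\alpha g}(z)$, and

$$y=\operatorname{prox}_{\alpha g}(z)\iff\alpha^{-1}\exp_y^{-1}z\in\partial g(y);\tag{2.2}$$

see [10, 18]. In particular, $g$ has a subgradient at some point, so for some constant $C$,

$$g(y)\ge-C(1+d(o,y))\qquad\text{for all }y.\tag{2.3}$$

A point $x\in\operatorname{dom}g$ is *critical* for $F$ if $-\operatorname{grad}f(x)\in\partial g(x)$.

Integrating along geodesics and using the uniform continuity of $\operatorname{grad}f$ on compact sets, we have

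$$f(y)=f(x)+\langle\operatorname{grad}f(x),\exp_x^{-1}y\rangle+o(d(x,y))\tag{2.4}$$

as $d(x,y)\to0$, uniformly for $x$ in a compact set.

**Lemma 2.1.** *Let $\Phi:=F\circ\psi^{-1}$ and $R\ge1$. There is a nondecreasing function $\Omega$, with $\Omega(s)=o(s)$ as $s\downarrow0$, that has the following property. If $|v|\le R$, $x$ is critical for $F_v$, $\xi=\psi(x)$ and $|\xi|,|\xi'|\le R$, then*

$$\Phi(\xi')\ge\Phi(\xi)+\langle v,\xi'-\xi\rangle-\Omega(|\xi'-\xi|).\tag{2.5}$$

*If $\operatorname{grad}f$ is locally $\nu$-Hölder, one can take $\Omega(s)=Hs^{1+\nu}$ with $H\ge1$.*

*Proof.* Put $x'=\psi^{-1}(\xi')$ and $\tilde f_v=f_v\circ\psi^{-1}$. The map $(\xi,\xi')\mapsto d\psi_x(\exp_x^{-1}x')$ is smooth and vanishes on the diagonal, where its derivative in $\xi'$ is the identity. It therefore equals $\xi'-\xi+O(|\xi'-\xi|^2)$ on the ball of radius $R$. Criticality gives

$$g(x')\ge g(x)-\langle\operatorname{grad}f_v(x),\exp_x^{-1}x'\rangle\ge g(x)-\langle\nabla\tilde f_v(\xi),\xi'-\xi\rangle-C|\xi'-\xi|^2,$$

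with $C$ independent of $v$, $\xi$ and $\xi'$.

Let $\omega$ be the modulus of continuity of $\nabla\tilde f_v$ on this ball. It does not depend on $v$, and

$$\tilde f_v(\xi')\ge\tilde f_v(\xi)+\langle\nabla\tilde f_v(\xi),\xi'-\xi\rangle-|\xi'-\xi|\,\omega(|\xi'-\xi|).$$

Adding the two inequalities gives (2.5) with $\Omega(s)=s\omega(s)+Cs^2$. The last assertion follows because $|\xi'-\xi|\le2R$. □

## 3. THE RIEMANNIAN PROXIMAL-GRADIENT METHOD

For $x\in\operatorname{dom}g$ and $\alpha>0$, define

$$T_\alpha(x):=\operatorname{prox}_{\alpha g}\big(\exp_x(-\alpha\operatorname{grad}f(x))\big).$$

By (2.2), $T_\alpha(x)=x$ if and only if $x$ is critical. The following is the method of [3].

**Algorithm 1.**

**Step 0.** Take $x_0\in\operatorname{dom}g$, $0<\alpha_{\min}\le\alpha_{\max}<\infty$ and $\tau,\sigma\in(0,1)$. Put $k=0$.

**Step 1.** Pick any $\alpha\in[\alpha_{\min},\alpha_{\max}]$.

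**Step 2.** Compute $y=T_\alpha(x_k)$. If $y=x_k$, stop.

**Step 3.** If
$$F(y)+\frac{\sigma}{2\alpha}d^2(x_k,y)\le F(x_k),\tag{3.1}$$
put $\alpha_k=\alpha$ and $x_{k+1}=y$, increase $k$ by one, and go to Step 1. Otherwise, replace $\alpha$ by $\tau\alpha$ and go to Step 2.

A *run* is any sequence produced in this way. A finite run is regarded as converging to its last point. We say that $\alpha$ is *rejected at $x$* if (3.1) fails with $x_k=x$ and $y=T_\alpha(x)$.

Since $g$ may take the value $+\infty$ and $F$ need not be coercive, we give the short arguments that extend the basic results of [3] to our setting.

**Lemma 3.1.** *Let $z_k\to\bar x$ with $\sup_kg(z_k)<\infty$. Let $\beta_k\in(0,\alpha_{\max}]$, $y_k=T_{\beta_k}(z_k)$ and $d_k=d(z_k,y_k)$.*

*(i) If $\beta_k\to0$ and each $\beta_k$ is rejected at $z_k$, then $d_k/\beta_k\to0$.*

*(ii) If $d_k/\beta_k\to0$, then $\bar x$ is critical and $F(y_k)\to F(\bar x)$.*

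*Proof.* Put $\hat z_k=\exp_{z_k}(-\beta_k\operatorname{grad}f(z_k))$ and $u_k=\beta_k^{-1}\exp_{y_k}^{-1}\hat z_k$. By (2.2), $u_k\in\partial g(y_k)$.

(i) The subgradient inequality, evaluated at $z_k$, and (2.1) give

$$g(y_k)+\langle\operatorname{grad}f(z_k),\exp_{z_k}^{-1}y_k\rangle+d_k^2/\beta_k\le g(z_k).$$

By (2.3), it follows that $d_k^2\le C\beta_k(1+d_k)$, so $d_k\to0$. Then (2.4) yields $F(y_k)\le F(z_k)-d_k^2/\beta_k+o(d_k)$. Rejection implies that $d_k>0$ and $(1-\sigma/2)d_k^2/\beta_k\le o(d_k)$, which proves (i).

(ii) The points $z_k$, $\hat z_k$ and $y_k$ stay in a compact set. Hence, in the chart $\psi$, the vector $u_k$ differs by $O(d_k/\beta_k)$ from $\beta_k^{-1}\exp_{z_k}^{-1}\hat z_k=-\operatorname{grad}f(z_k)$. Thus $y_k\to\bar x$ and $u_k\to-\operatorname{grad}f(\bar x)$. Passing to the limit in the subgradient inequality, we obtain

$$g(z)\ge\limsup_kg(y_k)-\langle\operatorname{grad}f(\bar x),\exp_{\bar x}^{-1}z\rangle\qquad\text{for all }z.$$

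Lower semicontinuity shows that $\bar x$ is critical, and the choice $z=\bar x$ gives $g(y_k)\to g(\bar x)$. □

**Proposition 3.1.** *Every inner loop of Algorithm 1 is finite, and the algorithm stops at $x_k$ exactly when $x_k$ is critical.*

*Proof.* The second assertion follows from (2.2). If an inner loop were infinite, Lemma 3.1 applied to the constant sequence $x_k$ would show that $x_k$ is critical. The algorithm would then have stopped at the first trial. □

## 4. CONVERGENCE ANALYSIS

We first prove three lemmas. The first describes accumulation points. The other two count the tilts whose critical set contains a continuum on which the objective is constant.

**Lemma 4.1.** *Suppose that an infinite run has an accumulation point. Then $F(x_k)$ decreases to a finite limit $F_\infty$, and $d(x_k,x_{k+1})\to0$. Every accumulation point $\bar x$ is critical and satisfies $F(\bar x)=F_\infty$.*

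*Proof.* Monotonicity and lower semicontinuity give $F_\infty\ge F(\bar x)>-\infty$. Then (3.1) and $\alpha_k\le\alpha_{\max}$ imply $d(x_k,x_{k+1})\to0$.

Pass to a subsequence along which $x_k\to\bar x$ and $\alpha_k\to\bar\alpha$. Along it, $g(x_k)$ is bounded above. If $\bar\alpha>0$, put $\beta_k=\alpha_k$. If $\bar\alpha=0$, put $\beta_k=\alpha_k/\tau$; this stepsize was rejected at $x_k$ for all large $k$. Let $y_k=T_{\beta_k}(x_k)$.

In both cases $d(x_k,y_k)/\beta_k\to0$, in the second by Lemma 3.1(i). In both cases also $\liminf F(y_k)\ge F_\infty$, in the second because (3.1) fails. By Lemma 3.1(ii), $\bar x$ is critical and $F(\bar x)\ge F_\infty$. □

For the next two lemmas, let $n\ge2$ and $m:=n-1$. Write points of $\mathbb R^n$ as $\xi=(t,y)$ and tilts as $v=(a,w)$, with $t,a\in\mathbb R$ and $y,w\in\mathbb R^m$. Fix $R\ge1$ and an interval $I=[t_0,t_1]$ with $t_0<t_1$.

Let $V=V(R,I)$ be the set of $v$ with $|v|\le R$ for which there is a continuum $K_v$ in the closed ball of radius $R$ of $\mathbb R^n$ such that:

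- $\psi^{-1}(K_v)$ consists of critical points of $F_v$;
- $F_v$ has a constant value $c(v)$ on $\psi^{-1}(K_v)$;
- $K_v$ meets both $\{t<t_0\}$ and $\{t>t_1\}$.

Fix one such continuum for each $v\in V$, and associate with $v=(a,w)$ the affine function

$$\ell_v(t):=c(v)+at.$$

On $K_v$ we have $\Phi(t,y)=\ell_v(t)+\langle w,y\rangle$. Hence, if $v=(a,w)$ and $v'=(a',w')$ belong to $V$, $\xi\in K_v$ and $\xi'=(t',y')\in K_{v'}$, then (2.5) reads

$$\ell_{v'}(t')-\ell_v(t')+\langle w'-w,y'\rangle\ge-\Omega(|\xi'-\xi|).\tag{4.1}$$

In the next two proofs, $C$ denotes positive constants independent of $\delta$.

**Lemma 4.2.** *If $\operatorname{grad}f$ is locally $\nu$-Hölder, then*

$$N(V,\delta)\le C\,\delta^{-2m/(1+\nu)}\log(1/\delta)\qquad\text{for }0<\delta\le1/2.$$

*Proof.* Take $\Omega(s)=Hs^{1+\nu}$. Let $W\subset V$ be $\delta$-separated, with $N$ elements, and put

$$\rho=\delta^{1/(1+\nu)},\qquad\kappa=\frac{\rho^{1-\nu}}{4H}.$$

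Fix $t\in I$. Since $K_v$ is connected, for each $v=(a,w)\in W$ we can choose $y_v$ with $(t,y_v)\in K_v$. Put $p_v=y_v+\kappa w$, so that $|p_v|\le2R$.

Let $v,v'\in W$ and $s=|y_v-y_{v'}|$. Inequality (4.1) and its counterpart with $v$ and $v'$ exchanged imply

$$\langle w-w',y_v-y_{v'}\rangle\ge-2Hs^{1+\nu},\qquad|\ell_v(t)-\ell_{v'}(t)|\le R|w-w'|+Hs^{1+\nu}.\tag{4.2}$$

Suppose that $|p_v-p_{v'}|\le\rho$. The first inequality in (4.2) gives

$$\rho s\ge\langle p_v-p_{v'},y_v-y_{v'}\rangle\ge s^2-\tfrac12\rho^{1-\nu}s^{1+\nu}.$$

If $s\ge\rho$, the right side is at least $s^2/2$. Thus $s\le2\rho$ in every case, and so $\kappa|w-w'|\le3\rho$. We have shown that

$$|p_v-p_{v'}|\le\rho\quad\Longrightarrow\quad|y_v-y_{v'}|\le2\rho\ \text{ and }\ |w-w'|\le12H\rho^\nu.\tag{4.3}$$

Partition the $p$-space into cubes of diameter $\rho$, and the $w$-space into cubes of diameter $\delta$. The points $p_v$ occupy at most $C\rho^{-m}$ cubes. By (4.3), the vectors $w$ associated with one such cube occupy at most $C(\rho^\nu/\delta)^m=C\rho^{-m}$ cubes. The pairs $(p_v,w)$ therefore occupy at most $C\rho^{-2m}$ product cells.

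By the Cauchy–Schwarz inequality, at least $N^2\rho^{2m}/C$ ordered pairs $(v,v')\in W^2$ share a cell. By (4.2) and (4.3), each of these pairs satisfies

$$|w-w'|\le\delta,\qquad|\ell_v(t)-\ell_{v'}(t)|\le(R+4H)\delta.\tag{4.4}$$

Thus, for every $t\in I$, at least $N^2\rho^{2m}/C$ pairs satisfy (4.4).

We now integrate this count over $t\in I$. For a given pair, the set of $t\in I$ satisfying (4.4) has length at most $C\delta/(\delta+|a-a'|)$. For given $v$ and $j\ge0$, separation implies that at most $C$ elements $v'\in W$ satisfy both $|w-w'|\le\delta$ and $j\delta\le|a-a'|<(j+1)\delta$. Consequently,

$$|I|\,N^2\rho^{2m}\le CN\sum_{0\le j\le2R/\delta}\frac1{1+j}\le CN\log(1/\delta).$$

This is the required bound. □

The logarithm makes this argument insufficient for an arbitrary continuous gradient. In the plane it can be avoided, because the continua can be separated and then ordered.

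**Lemma 4.3.** *If $n=2$, then $\delta^2N(V,\delta)\to0$ as $\delta\to0$.*

*Proof.* Fix $\theta\in(0,1)$, and let $\delta\in(0,1)$ be so small that $\Omega(2\delta/\theta)\le\delta$. Put $L=12R/|I|$. We claim that if $v_1,\dots,v_J\in V$, with $v_i=(a_i,w_i)$, satisfy

$$|w_i-w_j|\le\delta,\qquad|a_i-a_j|\ge L\delta\qquad(i\ne j),\tag{4.5}$$

then

$$J\le1+4(R+1)\theta/\delta.\tag{4.6}$$

*Separating the continua.* For $\alpha>0$, let

$$\Gamma_i=\psi\big(\{\exp_x(-\alpha\operatorname{grad}f_{v_i}(x)):x\in\psi^{-1}(K_{v_i})\}\big).$$

These sets are compact and connected. They are also pairwise disjoint. Indeed, suppose that

$$z=\exp_x(-\alpha\operatorname{grad}f_{v_i}(x))=\exp_{x'}(-\alpha\operatorname{grad}f_{v_j}(x')),$$

where $x$ is critical for $F_{v_i}$ and $x'$ is critical for $F_{v_j}$. By (2.2), $x=\operatorname{prox}_{\alpha g}(z)=x'$. Hence $\operatorname{grad}f_{v_i}(x)=\operatorname{grad}f_{v_j}(x)$, and $v_i=v_j$ because $d\psi_x$ is invertible.

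For small $\alpha$, each $\Gamma_i$ lies within distance $\delta/4$ of $K_{v_i}$ and meets both $\{t<t_0\}$ and $\{t>t_1\}$. Sufficiently thin open neighborhoods of the $\Gamma_i$ are connected and pairwise disjoint. Inside them, choose simple polygonal arcs $\gamma_i$ that join $\{t=t_0\}$ to $\{t=t_1\}$ and, apart from their endpoints, lie in the open strip between these lines. The arcs are pairwise disjoint, and we may assume that $\gamma_i$ lies within distance $\delta/2$ of $K_{v_i}$.

*Ordering the arcs.* For $t_0<t<t_1$, put $\eta_i(t)=\min\{y:(t,y)\in\gamma_i\}$. By the Jordan curve theorem, each arc divides the open strip into a lower and an upper component, and lies in the boundary of both. We disregard the endpoints of the arcs.

If $\eta_j(t)<\eta_i(t)$ for some $t$, then $\gamma_j$ lies in the lower component of $\gamma_i$. The union of $\gamma_i$ with its upper component is then connected, misses $\gamma_j$, and contains arbitrarily high points. So $\gamma_i$ lies in the upper component of $\gamma_j$, and the reverse inequality $\eta_i<\eta_j$ holds for no $t$. After relabeling, we have

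$$-R-1\le\eta_1(t)<\dots<\eta_J(t)\le R+1\qquad(t_0<t<t_1).$$

*Counting.* Suppose that $\eta_{i+1}(t)-\eta_i(t)\le\delta/\theta$. Choose points of $K_{v_i}$ and $K_{v_{i+1}}$ within $\delta/2$ of $(t,\eta_i(t))$ and $(t,\eta_{i+1}(t))$, respectively. Their distance is at most $2\delta/\theta$. Applying (4.1) in both directions gives

$$|\ell_{v_{i+1}}(t)-\ell_{v_i}(t)|\le\Omega(2\delta/\theta)+R\delta+2R\cdot\frac\delta2\le3R\delta.$$

By (4.5), the inequality $|\ell_{v_{i+1}}(t)-\ell_{v_i}(t)|\le3R\delta$ holds on a set of length at most $6R/L=|I|/2$. By averaging, there is $t\in(t_0,t_1)$ at which it fails for at least $(J-1)/2$ indices $i$. For each such index, $\eta_{i+1}(t)-\eta_i(t)>\delta/\theta$. These gaps add up to at most $2(R+1)$, which proves (4.6).

Finally, split a $\delta$-separated subset of $V$ into at most $C/\delta$ classes, in each of which $w$ varies by at most $\delta$. In each class, take a maximal subfamily satisfying (4.5). Every member of the class lies within distance $(L+1)\delta$ of that subfamily, so the class has at most $C(1+\theta/\delta)$ elements, with $C$ independent of $\theta$. Hence $\delta^2N(V,\delta)\le C(\delta+\theta)$. Let $\delta\to0$ and then $\theta\to0$. □

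We can now prove the convergence theorems. The first is a local form of Ostrowski's argument [21]. Together with Lemma 4.1, it contains Theorems 4.1 and 4.2 of [3], since 1-coercivity makes every run bounded.

**Theorem 4.1.** *Assume (A). If a run has an accumulation point $\bar x$ and does not converge, then its accumulation points include a continuum through $\bar x$. This continuum consists of critical points, and $F$ is constant on it.*

*Proof.* There is $r>0$ such that $d(x_k,\bar x)>r$ infinitely often. Choose $k_j\to\infty$ with $x_{k_j}\to\bar x$ and $d(x_{k_j},\bar x)<r$. Let $l_j$ be the last index such that $x_{k_j},\dots,x_{l_j}$ all lie in the closed ball of radius $r$ about $\bar x$.

By Blaschke's selection theorem, a subsequence of the sets $\{x_{k_j},\dots,x_{l_j}\}$ converges in Hausdorff distance to a compact set $K$. This set consists of accumulation points and contains $\bar x$. Since $d(x_k,x_{k+1})\to0$, it also contains a point at distance $r$ from $\bar x$. For the same reason, it cannot be split into two nonempty compact sets at positive distance from each other. Thus $K$ is a continuum, and Lemma 4.1 completes the proof. □

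**Theorem 4.2.** *Assume (A). Let $\mathscr E$ be the set of $v\in T_o\mathscr M$ for which some run of Algorithm 1 applied to $F_v$ has an accumulation point but does not converge.*

*(i) If $n=1$, then $\mathscr E$ is empty. If $n=2$, then $\mathscr E$ is Lebesgue null and meager.*

*(ii) If $\operatorname{grad}f$ is locally $\nu$-Hölder, with $0<\nu\le1$, then*
$$\dim_H\mathscr E\le\frac{2(n-1)}{1+\nu}.$$
*If moreover $\nu>1-2/n$, then $\mathscr E$ is Lebesgue null and meager.*

*For $v\notin\mathscr E$, every run either converges to a critical point of $F_v$ or satisfies $d(o,x_k)\to\infty$.*

*Proof.* Let $n=1$ and suppose that $v\in\mathscr E$. By Theorem 4.1, some infinite run accumulates at every point of an interval of critical points. One of its iterates then lies in that interval, so the algorithm stops there. This is a contradiction.

Let $n\ge2$ and $v\in\mathscr E$. Theorem 4.1, applied to $F_v$, gives a continuum of critical points on which $F_v$ is constant. Some coordinate of $\psi$ is nonconstant on this continuum. After a permutation of the coordinates, $v$ therefore belongs to $V(R,I)$ for an integer $R$ and an interval $I$ with rational endpoints.

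Thus $\mathscr E$ is contained in a countable union of sets to which Lemmas 4.2 and 4.3 apply. Assertions (i) and (ii) follow from the facts recalled in Section 2.1, since $2(n-1)/(1+\nu)<n$ is equivalent to $\nu>1-2/n$. The last assertion follows from Proposition 3.1, Lemma 4.1 and the compactness of closed balls. □

**Corollary 4.1.** *Assume (A), and let $F$ be 1-coercive. Suppose that $n\le2$, or that $\operatorname{grad}f$ is locally $\nu$-Hölder with $\nu>1-2/n$. Then, for almost every $v$, every run of Algorithm 1 applied to $F_v$ converges to a critical point $x^*$ of $F_v$, and*

$$\operatorname{dist}\big(0,\operatorname{grad}f(x^*)+\partial g(x^*)\big)\le|v|.$$

*Proof.* Since $|\langle v,\psi(x)\rangle|\le|v|\,d(o,x)$, each $F_v$ is 1-coercive. All runs are therefore bounded, and Theorem 4.2 applies. As $\psi$ is nonexpansive, $\|\operatorname{grad}f-\operatorname{grad}f_v\|\le|v|$. □

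**Remark 4.1.** Corollary 4.1 cannot be obtained by verifying the isolation hypothesis of [3]. Let $B$ be a two-sided Brownian path, and put $\varphi(t)=\int_0^t(B(s)+s)\,ds$. On $\mathbb R^2$, take $f(t,y)=\varphi(t)+\varphi(y)$ and $g=0$. Almost surely, $f$ is 1-coercive and continuously differentiable. Each fixed level set of a Brownian motion with drift almost surely has no isolated points. By Fubini's theorem, almost every path therefore gives a problem for which, for almost every $v$, no critical point of $F_v$ is isolated.

## 5. SHARPNESS

In this section $\mathscr M=\mathbb R^n$, $n\ge2$, $o=0$ and $g=0$. We keep the notation $m=n-1$ and write $x=(t,y)$ for points of the slab $\Sigma=[-1,2]\times\mathbb R^m$.

Let $r\le1/64$ be a negative power of $2$, and put $b=\lfloor1/(20r)\rfloor$. For a word $\lambda=(\lambda_1,\dots,\lambda_j)$, $j\ge1$, with letters in $\{0,\dots,b-1\}^m$, define

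$$y_\lambda=20\sum_{i=1}^jr^i\lambda_i,\qquad Q_\lambda(\theta)=y_\lambda+r^j[-\theta,\theta]^m.$$

If $\lambda'$ extends $\lambda$ by one letter, then $Q_{\lambda'}(10)\subset Q_\lambda(1)$. For words of equal length, the cubes $Q_\lambda(10)$ have disjoint interiors.

Let $Z$ be the Cantor set of all sums $s=20\sum_{i\ge1}r^i\lambda_i$. Such a point lies in $Q_\lambda(1)$ for each initial segment $\lambda$ of its sequence of letters. Every $y_\lambda$ belongs to $Z$.

Fix $\chi\in C_c^\infty((-2,2)^m)$ equal to $1$ near $[-1,1]^m$. For a word $\lambda$ of length $j$, put $\chi_\lambda(y)=\chi((y-y_\lambda)/r^j)$.

**Lemma 5.1.** *Let $0<\nu\le1$ and $\varepsilon>0$. For small $r$, there is a function $f_0$ on $\Sigma$ with $\nu$-Hölder gradient such that, for every $s\in Z$, the vector $v(s):=\nabla f_0(t,s)$ does not depend on $t$, and*

$$\dim_Hv(Z)\ge\min\Big\{n,\frac{2m}{1+\nu}\Big\}-\varepsilon.$$

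*If $\nu<1-2/n$, then $v(Z)$ has nonempty interior.*

*Proof.* For $\nu=1$, take $f_0(t,y)=|y|^2/2$. Then $v(Z)=\{0\}\times Z$ has dimension $m\log b/\log(1/r)$, which tends to $m$ as $r\to0$.

For $\nu<1$, put $q=\lceil r^{-\nu}\rceil$ and $p=\lfloor(b/q)^m\rfloor$. As $r\to0$, we have $\log p/\log(1/r)\to(1-\nu)m$. Choose a surjection $(A,B)$ from the set of letters onto $\{0,\dots,p-1\}\times\{0,\dots,q-1\}^m$, and define

$$f_0(t,y)=\sum_{j\ge1}\ \sum_{\lambda\text{ of length }j}\chi_\lambda(y)\Big[r^{(1+\nu)j}A(\lambda_j)\,t+r^{\nu j}\langle B(\lambda_j),y-y_\lambda\rangle\Big].$$

The terms of each inner sum have disjoint supports. On $\Sigma$, the $j$th inner sum is $O(r^{(1+\nu)j})$, its gradient is $O(r^{\nu j})$, and its Hessian is $O(r^{(\nu-1)j})$. Thus $f_0$ is continuously differentiable, and

$$|\nabla f_0(x)-\nabla f_0(x')|\le C\sum_{j\ge1}\min\{r^{\nu j},\,r^{(\nu-1)j}|x-x'|\}\le C'|x-x'|^\nu.$$

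For $s\in Z$ with letters $\lambda_1,\lambda_2,\dots$, termwise differentiation gives

$$\nabla f_0(t,s)=\Big(\sum_jr^{(1+\nu)j}A(\lambda_j),\ \sum_jr^{\nu j}B(\lambda_j)\Big).$$

Hence $v(Z)=X\times Y^m$. Here $Y$ is the set of expansions in base $r^{-\nu}$ with $q\ge r^{-\nu}$ consecutive digits, so it is a nondegenerate interval. Likewise, $X$ is a nondegenerate interval if $p\ge r^{-(1+\nu)}$. This holds for small $r$ when $(1-\nu)m>1+\nu$, that is, when $\nu<1-2/n$.

If $p<r^{-(1+\nu)}$, then $X$ is a self-similar Cantor set of dimension $\log p/((1+\nu)\log(1/r))$. In all cases,

$$\dim_Hv(Z)\ge m+\dim_HX\longrightarrow m+\min\Big\{1,\frac{(1-\nu)m}{1+\nu}\Big\}=\min\Big\{n,\frac{2m}{1+\nu}\Big\}$$

as $r\to0$. □

Each segment $[0,1]\times\{s\}$, $s\in Z$, is critical for $f_0-\langle v(s),\cdot\rangle$. We now modify $f_0$ in the gaps of $Z$ so that a run travels back and forth along each of these segments.

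**Theorem 5.1.** *Let $n\ge2$, $0<\nu\le1$ and $\varepsilon>0$. There is a 1-coercive function $f:\mathbb R^n\to\mathbb R$ with locally $\nu$-Hölder gradient such that, for $g=0$,*

$$\dim_H\mathscr E\ge\min\Big\{n,\frac{2(n-1)}{1+\nu}\Big\}-\varepsilon.$$

*If $\nu<1-2/n$, then $f$ can be chosen so that $\mathscr E$ has nonempty interior. The nonconvergent runs constructed are bounded, and they accept the stepsize $\alpha_k=1$ at the first trial for every $\sigma\in(0,1)$.*

*Proof.* Take $r$, $f_0$ and $v(\cdot)$ from Lemma 5.1. Let $e$ be the first coordinate vector of $\mathbb R^m$, and put $h_j=5r^j$. When $j$ is understood, we write $\rho=r^j$. The constants in the $O(\cdot)$ estimates below do not depend on $j$ or on the word $\lambda$.

*Step 1: one passage along a segment.* Define

$$u_j(t)=\min\big\{\max\{\rho^2,\ t-1+2\rho\},\ \max\{1-t,\ 0\}\big\},\qquad U_j(t)=\int_0^tu_j.$$

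The function $u_j$ is 1-Lipschitz, $0\le u_j\le\rho$, and $U_j=O(\rho^2)$ on $[-1,2]$.

Since $1/\rho$ is a power of $2$, the iteration $t\mapsto t+u_j(t)$ started at $0$ reaches $1$ in finitely many steps. It first advances by steps $\rho^2$ to $1-2\rho$. It then visits the points $1-2\rho+2^i\rho^2$, $i=0,1,\dots$, the last two of which are $1-\rho$ and $1$. The Lipschitz bound gives

$$U_j(t+u_j(t))-U_j(t)\ge\tfrac12u_j(t)^2.\tag{5.1}$$

Fix $\beta\in C_c^\infty((-1,1))$ equal to $1$ near $0$. For even $j$, put

$$G_j(t,z)=-U_j(t)+\beta\Big(\frac{t-1}{\rho}\Big)(h_j-h_{j+1})\big(\langle e,z\rangle-\rho\big).$$

For odd $j$, replace $t$ by $1-t$ on the right side. On the set where $-1\le t\le2$ and $\|z\|_\infty\le15\rho$, we have $G_j=O(\rho^2)$ and $\nabla G_j=O(\rho)$, and $\nabla G_j$ has Lipschitz constant $O(1)$.

*Step 2: gluing.* For a word $\lambda$ of length $j$, let $w_\lambda$ be the $y$-component of $v(y_\lambda)$. With a constant $\Lambda$ to be fixed in Step 3, define

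$$D_\lambda(t,y)=f_0(t,y-h_je)-f_0(t,y)+h_j\langle w_\lambda,e\rangle+\Lambda\rho^{1+\nu}+G_j(t,y-h_je-y_\lambda),$$

$$P_\lambda(t,y)=\chi_\lambda(y-h_je)\,D_\lambda(t,y),\qquad f_1=f_0+\sum_\lambda P_\lambda.$$

The $y$-support of $P_\lambda$ lies in $S_\lambda=Q_\lambda(2)+h_je$. This cube is contained in the interior of $Q_\lambda(10)$ and misses $Q_\lambda(1)$. Therefore the cubes $S_\lambda$, over all words of all lengths, are pairwise disjoint.

For $y\in Q_\lambda(15)$, Hölder continuity gives $\nabla f_0(t,y)=v(y_\lambda)+O(\rho^\nu)$. It follows that, for $y\in Q_\lambda(10)$,

$$D_\lambda=O(\rho^{1+\nu}),\qquad\nabla D_\lambda=O(\rho^\nu),$$

and that $\nabla D_\lambda$ has $\nu$-Hölder constant $O(1)$ there.

The first and second derivatives of the cutoff are $O(\rho^{-1})$ and $O(\rho^{-2})$. Hence $P_\lambda=O(\rho^{1+\nu})$ and $\nabla P_\lambda=O(\rho^\nu)$. Moreover, $\nabla P_\lambda$ has $\nu$-Hölder constant $O(1)$ on $\Sigma$: use the product rule for points at distance at most $\rho$, and the bound on $\nabla P_\lambda$ for the other pairs.

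Since the supports are disjoint, the series converges uniformly together with its gradient, and its gradient is $\nu$-Hölder. Thus $f_1$ has a $\nu$-Hölder gradient on $\Sigma$.

*Step 3: the runs.* Fix $s\in Z$, and write $v=v(s)=(a,w)$ and $F_v^1=f_1-\langle v,\cdot\rangle$. The number $c=f_0(t,s)-\langle v,(t,s)\rangle$ does not depend on $t$.

Let $\lambda$ be the initial segment of length $j$ of the letters of $s$, and put $z=s-y_\lambda$, so that $\|z\|_\infty\le\rho$. Near $(t,s+h_je)$ we have $f_1=f_0+D_\lambda$. Hence

$$\nabla F_v^1(t,s+h_je)=\nabla G_j(t,z),\tag{5.2}$$

$$F_v^1(t,s+h_je)=c+\Lambda\rho^{1+\nu}+h_j\langle w_\lambda-w,e\rangle+G_j(t,z).\tag{5.3}$$

The sum of the last two terms in (5.3) is at most $C_0\rho^{1+\nu}$ in absolute value, where $C_0$ does not depend on $\Lambda$, $s$ or $j$. Fix $\Lambda=4C_0+25$.

Let $j$ be even, and apply unit gradient steps starting from $(0,s+h_je)$. For $t\le1-\rho$, the term containing $\beta$ vanishes together with its gradient. By (5.2), the iterates follow $t\mapsto t+u_j(t)$ with $y$ fixed, until they reach $(1,s+h_je)$. By (5.1) and (5.3), each of these steps lowers $F_v^1$ by at least half its squared length. This includes the step that arrives at $t=1$, because $\langle e,z\rangle-\rho\le0$.

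At $t=1$, the gradient (5.2) equals $(0,(h_j-h_{j+1})e)$. The next iterate is therefore $(1,s+h_{j+1}e)$. By (5.3), this step lowers $F_v^1$ by at least

$$\big[(\Lambda-C_0)-(\Lambda+C_0)r^{1+\nu}\big]\rho^{1+\nu}\ge\Big(\frac\Lambda2-2C_0\Big)\rho^{1+\nu}\ge\frac{25}2\rho^2\ge\frac12(h_j-h_{j+1})^2.$$

The same argument, reflected by $t\mapsto1-t$, applies to the odd index $j+1$ and brings the iterates to $(0,s+h_{j+2}e)$.

Starting from $(0,s+h_2e)$, we thus obtain an infinite sequence of nonzero unit gradient steps, all of which satisfy (3.1) for every $\sigma\in(0,1)$. Both $(0,s)$ and $(1,s)$ are accumulation points of this sequence.

Finally, all these sequences lie in one compact subset of the interior of $\Sigma$. Choose $\zeta\in C_c^\infty(\operatorname{int}\Sigma)$ equal to $1$ near that subset, and put

$$f=\zeta f_1+(1-\zeta)|\cdot|^2.$$

This function is 1-coercive and has a locally $\nu$-Hölder gradient. The sequences above are runs of Algorithm 1 for $F_{v(s)}$, with $\alpha_{\min}=\alpha_{\max}=1$. Hence $v(Z)\subset\mathscr E$, and Lemma 5.1 completes the proof. □

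## 6. CONCLUSION

For continuously differentiable $f$ and convex $g$ on a Hadamard manifold, the isolation hypothesis of [3] can be dropped for almost every linear tilt when $n\le2$. The same holds in any dimension when $\operatorname{grad}f$ is locally Hölder with exponent greater than $1-2/n$. This threshold cannot be lowered, and the bound $\min\{n,2(n-1)/(1+\nu)\}$ on the dimension of the exceptional tilts is optimal.

Two questions remain open. For $n\ge3$, we have not decided whether the exceptional set must be null at the endpoint $\nu=1-2/n$. Also, the starting points in Theorem 5.1 depend on the tilt, so the examples do not settle what happens below the threshold when the starting point is drawn at random.
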